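# Fundamental Limits of Federated Conformal Prediction over Wireless Channels: A Square-Root Law for Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a server that calibrates a set predictor from a single transmission by $K$ devices. Each device holds $n$ calibration points, and all share $T$ uses of a Gaussian multiple access channel. *Wireless federated conformal prediction* (WFCP) guarantees coverage $1-\alpha$ in this setting, but the best accuracy compatible with given channel resources has not been determined. We prove that, for $\alpha n\ge1$ and resources above a polylogarithmic threshold, the minimax calibration error is

$$\sqrt{\frac{\alpha}{n}}\left(\frac1{\sqrt K}+\frac1T+\frac1{K\sqrt{T\cdot\mathrm{SNR}}}\right)$$

up to logarithmic factors. At fixed SNR, $\tilde\Theta(\sqrt K)$ channel uses are therefore *necessary and sufficient* to match centralized conformal prediction. The rate is attained by a protocol that is reliable for every data distribution and every SNR. The converse covers arbitrary nonlinear, device-dependent encoders with shared randomness. We also determine the rate for smooth score distributions, and show that the square-root law holds for secure aggregation.

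## I. Introduction

*Calibration* turns the scores of a pre-trained model into prediction sets that contain the true label with a prescribed probability. In *conformal prediction* (CP), it amounts to computing one quantile of the scores on held-out data [1]. This paper determines how much of a shared wireless channel that computation requires when the data are spread across devices.

### A. Federated Calibration over a Shared Channel

Zhu *et al.* [2] introduced this problem and compared two one-shot designs. In the first, devices take turns sending a local quantile, following the quantile-of-quantiles method [3]. In the second, WFCP, they transmit histograms simultaneously by *type-based multiple access* (TBMA), and the server corrects the target level for channel noise.

The bandwidth of the first design grows with the number of devices, while that of WFCP grows with the number of histogram bins. A fixed number of bins, however, limits accuracy no matter how many devices join. This raises the question of whether some use of superposition can deliver the accuracy of the pooled data with a bandwidth that does not grow with the network.

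### B. The Square-Root Law

We show that none can, and we identify the optimal growth. The table lists the channel uses needed at fixed SNR to come within a constant factor of the centralized error, for $\alpha n\ge 1$ and large $K$.

| Scheme | Channel uses |
|---|---|
| Any orthogonal scheme | $\Omega(K)$ |
| WFCP [2] | $\Omega(\sqrt{Kn/\alpha})$ |
| Optimal one-shot scheme (this paper) | $\tilde\Theta(\sqrt K)$ |

Intuitively, a device can locate the target quantile only to within a window of probability about $\sqrt{\alpha/n}$. The pooled data locate it $\sqrt K$ times more precisely. The window thus contains about $\sqrt K$ candidate positions, and no device knows which is correct. Describing the window is sufficient. Our main technical result shows that a sum of signals must, in effect, describe all of it.

### C. Related Work

*Federated CP.* Over ideal separate links, one score per device gives training-conditional coverage with the centralized order of accuracy [3], [4]. Compressed calibration summaries are studied in [5]–[7]. The closest work is [2], whose model we adopt. It proves reliability of WFCP, but gives neither an accuracy bound nor a converse.

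*TBMA and over-the-air estimation.* TBMA originates in [8], [9], and is applied to medians in [10]. With feedback, quantiles can be computed over the air by bisection [11]. Lee, Barnes and Özgür [12] derive minimax bounds from the information that the channel can carry. Capacity alone cannot explain the square-root law, since cooperating devices could describe the threshold with logarithmically many bits. Chen *et al.* [13] bound the cost of securely aggregating a whole histogram of worst-case inputs. Here the server needs one number, and all devices sample the same distribution.

*Sketching and communication complexity.* Our protocol combines the dyadic hashed histograms of Cormode and Muthukrishnan [14] with the idea of retaining a narrow window of order statistics, which appears in Munro and Paterson [15]. Our converse reduces from the one-way index problem [16]. Reductions that place data adversarially do not apply, because they cannot capture the gain from i.i.d. local samples. Recomposing many executions from a few stored messages is an idea from simultaneous-message complexity [17], and our use of binary expansions follows Knuth and Yao [18]. To our knowledge, the resulting simulation for i.i.d. data sets is new.

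### D. Contributions and Organization

- We give a reliable protocol whose bandwidth requirement depends on the score resolution only logarithmically (Theorem 1).
- We prove a converse for all one-shot protocols (Theorem 2).
- We deduce the minimax error and the square-root law (Theorem 3).
- We show that $\beta$ derivatives of the score distribution function change the required bandwidth to $(K/n^{\beta-1})^{1/(2\beta)}$, up to logarithms (Theorem 4).

Sec. II defines the problem and Sec. III treats benchmarks. Sec. IV presents the protocol, Sec. V the converse, and Sec. VI their consequences. Sec. VII discusses extensions. The longer proofs are in the Appendix.

## II. Setting and Problem Definition

### A. Setting

A pre-trained model defines a *nonconformity score* $s(x,y)\in[0,1]$. The server selects a threshold $\tau\in[0,1]$ and predicts
$$\Gamma(x)=\{y:s(x,y)\le\tau\}.$$
The target coverage is $p=1-\alpha$, with $0<\alpha\le1/2$.

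### B. Data Model

Device $k$ holds a list $\mathcal D_k$ of $n$ scores. All $N=Kn$ scores and the score of the test pair are i.i.d., with unknown distribution function $F$. Given $\tau$, the coverage of $\Gamma$ is $F(\tau)$.

For $M\ge2$, let $\mathcal F_M$ be the class of distributions on $[0,1]$ with density at most $M$. Any score can be brought into this class by rounding it up to one of $M$ uniform levels and subtracting an independent dither, uniform on $[0,1/M]$. Let $\mathcal H_1\subset\mathcal F_2$ be the class with density in $[1/2,2]$.

### C. Communication Model

A *protocol* consists of randomness $\xi$, encoders $\phi_1,\dots,\phi_K$ and a decoder. The randomness is known to all parties and is independent of the data and noise. Device $k$ sends $\mathbf u_k=\phi_k(\mathcal D_k,\xi)\in\mathbb R^T$, with $\|\mathbf u_k\|^2\le TP$. The server receives
$$\mathbf v=\sum_{k=1}^K\mathbf u_k+\mathbf z,\qquad \mathbf z\sim\mathcal N(\mathbf 0,N_0\mathbf I),\tag{1}$$
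and computes $\tau$ from $(\xi,\mathbf v)$. Encoders and decoder are arbitrary measurable maps. The SNR is $\rho=P/N_0$. Fading is treated in Sec. VII.

### D. Performance Criteria

A protocol is *reliable* if $\mathbb E[F(\tau)]\ge1-\alpha$ for every $F$. Its *calibration error* and the minimax error are
$$\mathrm{err}(F)=\mathbb E|F(\tau)-p|,\qquad \mathcal E^*=\inf_{\text{reliable}}\ \sup_{F\in\mathcal F_M}\mathrm{err}(F).\tag{2}$$

This error governs the inefficiency, or expected set size, considered in [2]. If set size is Lipschitz in coverage, its excess over the oracle threshold is at most a multiple of $\mathrm{err}(F)$. Conversely, reliability gives $\mathbb E(F(\tau)-p)_+\ge\mathrm{err}(F)/2$. In a two-label problem where the score of the wrong label has distribution function $(F-p)_+/\alpha$, the excess size is therefore at least $\mathrm{err}(F)/(2\alpha)$.

Throughout, $c$ and $C$ denote positive constants that may change between lines. They are absolute unless stated otherwise. We set
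$$\Lambda=\ln(2MN),\qquad \Lambda_0=\ln\big(3K(1+\rho)\big),$$
and $\tilde\Theta$ hides powers of these two quantities.

## III. Background and Benchmarks

### A. Centralized Conformal Prediction

Let $s_{(1)}\le\dots\le s_{(N)}$ be the pooled scores, and put $s_{(j)}=1$ for $j>N$. Exchangeability gives
$$\mathbb E[F(s_{(j)})]\ge\frac{\min\{j,N+1\}}{N+1},\tag{3}$$
with equality for continuous $F$ [1]. Centralized CP uses $\tau^{\rm CP}=s_{(\lceil p(N+1)\rceil)}$. For continuous $F$, the variance of $F(\tau^{\rm CP})$ is at most $\alpha/(N+2)$ by the formula for uniform order statistics. Its calibration error is thus at most
$$\sqrt{\alpha/N}+1/N.\tag{4}$$

### B. Existing Wireless Schemes

If each channel use is assigned to one device, independently of the data, at most $T$ devices are heard. For $\alpha n\ge1$, the final step of Appendix B then gives worst-case error at least $c\sqrt{\alpha/(nT)}$.

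In WFCP, $\tau$ lies on a fixed uniform grid of spacing at least $1/T$. Some $q\in[p-\alpha/2,p]$ is at distance at least $\min\{\alpha/4,1/(2T)\}$ from this grid. The piecewise linear $F$ through $(0,0)$, $(q,p)$ and $(1,1)$ belongs to $\mathcal H_1$ and forces error at least $\min\{\alpha,1/T\}/8$.

Comparing these bounds with (4) gives the first two rows of the table.

## IV. Sketched Wireless Federated Conformal Prediction

In the proposed protocol, S-WFCP, devices discard the scores that are unlikely to be near the global quantile. They send hashed histograms of the remaining scores.

### A. TBMA-Based Communication Protocol

Define
$$\ell=\ln\big(8K(N+1)\big),\qquad w=\sqrt{2\alpha n\ell}+5\ell,$$
$$a_-=\max\{0,\lfloor np-3w\rfloor\},\qquad a_+=\min\{n,\lceil np+3w\rceil\}.$$
Each device retains its scores of local ranks $a_-+1,\dots,a_+$. Their number $W=a_+-a_-$ satisfies $1\le W\le7w$.

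Let $D=\lceil\log_2(MN)\rceil$. Let $R$ be the smallest odd integer that is at least $8\ln(2^{D+1}(N+1))$, and let $B=\lfloor T/(RD)\rfloor$. If $B=0$, the server outputs $\tau=1$.

For $d=1,\dots,D$, the *cells of level $d$* are the intervals $((j-1)2^{-d},j2^{-d}]$ for $1\le j\le 2^d$, with $0$ added to the first. In each of $R$ repetitions, the shared randomness assigns every cell an independent uniform bucket in $\{1,\dots,B\}$.

For each repetition and level, a device forms the $B$-bin histogram of the buckets of its retained scores. It sends these $RD$ histograms on separate channel uses, multiplied by
$$\gamma=\frac1W\sqrt{\frac{TP}{RD}}.$$
Each histogram has Euclidean norm at most $W$, so the power constraint holds.

### B. Estimate of the Cumulative Counts

Dividing $\mathbf v$ by $\gamma$ gives the summed histograms in Gaussian noise of variance
$$\sigma^2=\frac{W^2RD}{T\rho}.$$

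Let $Q(t)$ be the total number of retained scores in $[0,t]$, and let $\mathcal T=\{j2^{-D}:1\le j<2^D\}$. For $t\in\mathcal T$, the binary expansion of $t$ partitions $[0,t]$ into cells, at most one per level. Each repetition estimates $Q(t)$ by adding the received entries at the buckets of these cells. Let $\hat Q(t)$ be the median of the $R$ estimates.

### C. Set Predictor

Define the target rank and its correction by
$$r=\lceil p(N+1)\rceil+1,\qquad \Delta=\left\lceil\frac{8DKW}{B}+2\sigma\sqrt D\right\rceil.$$
The server outputs
$$\tau=\min\{t\in\mathcal T:\hat Q(t)\ge r-Ka_-+\Delta\}.\tag{5}$$
If this set is empty, or if $r>N$, it outputs $\tau=1$.

### D. Reliability and Accuracy Analysis

Write
$$\eta=\frac{\Lambda^3}{T}+\frac{\Lambda^{3/2}}{K\sqrt{T\rho}}.$$

**Theorem 1.** *S-WFCP is reliable for all values of the parameters. There is an absolute constant $c_0\in(0,1]$ such that, if $\eta\le c_0$ and $F\in\mathcal F_M$, then*
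$$\mathbb E\big|F(\tau)-F(\tau^{\rm CP})\big|\le C\Lambda\left(\sqrt{\frac\alpha n}+\frac1n\right)\eta+\frac5N.\tag{6}$$

*Proof:* See Appendix A.

The bound compares S-WFCP with centralized CP on the same data. If $\alpha n\ge1$, $K\to\infty$ and $\Lambda\eta\sqrt K\to0$, the difference is $o(\sqrt{\alpha/N})$. In that regime even the leading constant of the centralized error is preserved.

## V. A Converse for All One-Shot Protocols

A device with many samples may know the fine structure of $F$ accurately and could encode it nonlinearly. The next result limits what any such strategy can achieve. Let
$$\kappa=\frac{\alpha}{1+\sqrt{\alpha n}}.$$

**Theorem 2.** *For all values of the parameters, every protocol, reliable or not, satisfies*
$$\sup_{F\in\mathcal H_1}\mathrm{err}(F)\ge c\kappa\left(\frac1{\sqrt K}+\frac1{\Lambda_0^4T}+\min\left\{1,\frac1{K\sqrt{T\rho}}\right\}\right).\tag{7}$$

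*Proof:* See Appendix B.

The first and third terms come from a two-point argument. For the bandwidth term, we write $L$ signs into small bumps of $F$ near the target quantile. A further parameter $\theta$ changes the mass of the upper tail, and so moves the quantile from one bump to another. An accurate threshold reveals the sign of the selected bump.

We then show that $O(\log^2K)$ noisy partial sums, generated *without knowing $\theta$*, suffice to simulate the received signal *for every $\theta$*. These sums carry information about all $L$ signs, which forces $L\le CT\Lambda_0^3$. The argument uses the additivity of the channel and places no structural restriction on the encoders.

## VI. Optimal Number of Channel Uses

### A. General Score Distributions

**Theorem 3.** *If $\alpha n\ge1$ and $\eta\le c_0$, then*
$$c\left(\frac1{\sqrt K}+\frac1{\Lambda_0^4T}+\frac1{K\sqrt{T\rho}}\right)\le\sqrt{\frac n\alpha}\,\mathcal E^*\le C\left(\frac1{\sqrt K}+\frac{\Lambda^4}{T}+\frac{\Lambda^{5/2}}{K\sqrt{T\rho}}\right).\tag{8}$$

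*Proof:* For the upper bound, add (4) and (6), using $1/n\le\sqrt{\alpha/n}$ and $1/N\le\sqrt{\alpha/N}$. For the lower bound, use (7) with $\kappa\ge\frac12\sqrt{\alpha/n}$ and $K\sqrt{T\rho}\ge1$. ∎

In particular, for $\alpha n\ge1$, error $C\sqrt{\alpha/N}$ is achieved once
$$T\ge C\left(\Lambda^4\sqrt K+\frac{\Lambda^5}{K\rho}\right).$$
Conversely, by (7), worst-case error at most $A\sqrt{\alpha/N}$ requires $T\ge c\sqrt K/(A\Lambda_0^4)$. When $K\ge CA^2$, it also requires $T\ge c/(A^2K\rho)$. The number of channel uses needed for centralized accuracy is therefore
$$T^*=\tilde\Theta\left(\sqrt K+\frac1{K\rho}\right).\tag{9}$$

Energy is the limiting resource when $\rho$ is below about $K^{-3/2}$. Above this level bandwidth is limiting, and raising the SNR to any polynomial in $K$ saves only logarithmic factors.

Theorems 1 and 2 do not assume $\alpha n\ge1$. For fixed $\alpha$, (8) and (9) thus hold for every $n\ge1$, with constants that depend on $\alpha$.

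### B. Smooth Score Distributions

Smoothness lowers the exponent, but the bandwidth must still grow polynomially in $K$ when $n$ is fixed. For an integer $\beta\ge2$, let $\mathcal H_\beta$ consist of the $\beta$ times differentiable $F\in\mathcal H_1$ with $|F^{(\beta)}|\le H$.

**Theorem 4.** *Fix $\alpha$, $\beta$, and $H$ sufficiently large in terms of $\alpha$ and $\beta$. Let constants depend on these three quantities, and take $M=2$. If $K\rho\ge1$ and $T\ge C\Lambda^3$, then*
$$c\left[\frac1{\sqrt N}+\left(\frac1{\Lambda_0^4T\sqrt n}\right)^\beta\right]\le\inf\sup_{F\in\mathcal H_\beta}\mathrm{err}(F)\le C\left[\frac{\Lambda^{3/2}}{\sqrt N}+\left(\frac{\Lambda}{T\sqrt n}\right)^\beta\right],$$
*where the infimum is over all protocols, reliable or not.*

*Proof:* See Appendix C.

Up to logarithms, centralized accuracy now takes $1+(K/n^{\beta-1})^{1/(2\beta)}$ channel uses. For $\beta=2$, polylogarithmic bandwidth suffices precisely while $K\lesssim n$, again up to logarithms. This is the known threshold for averaging local quantile estimates [19]. Theorem 4 shows that no other one-shot protocol moves it.

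## VII. Conclusions and Outlooks

We have characterized one-shot wireless calibration up to logarithmic factors. Superposition reduces the bandwidth needed for centralized accuracy from order $K$ to order $\sqrt K$, and no protocol improves this exponent. The proofs extend directly to two other models.

*Fading.* Suppose that $\mathbf u_k$ is multiplied by a known gain $h_k$, independent of the data, with $\mathbb E h_k^2\le1$. Include the gains in $\xi$ and absorb them into the encoders. Appendix B uses the power constraint only to bound first and second moments of sums of signals. These bounds are unchanged, so Theorem 2 holds as stated. Truncated inversion at level $h_{\min}$, as in [2], produces (1) with $K_a$ active devices and SNR $h_{\min}^2\rho$. Theorem 1 then applies conditionally on the gains.

*Secure aggregation.* Suppose that messages lie in a finite abelian group $\mathbb G$, with $|\mathbb G|\ge2$, and that the server learns only their sum. The simulation in Appendix B then needs no noise, and (16) holds with $I_0=S\ln|\mathbb G|$. The worst-case error is at least
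$$\frac{c\kappa}{\ln^3(3K)\,\ln|\mathbb G|}.$$
S-WFCP can be run modulo $N+1$, with $\gamma=1$ and $\sigma=0$. For $\alpha n\ge1$, centralized accuracy therefore takes $\tilde\Theta(\sqrt K)$ bits per device, whereas separate links need only one score per device [4].

Our constants and logarithmic factors are not optimized, and we make no claim about performance in small networks. The exact logarithms, the dependence on $\alpha$ when $\alpha n\to0$, and the trade-off with a limited number of feedback rounds remain open.

## Appendix

We use Bernstein's inequality in the following form. A sum of independent $[0,1]$-valued variables with total variance at most $V$ deviates from its mean by $t$ or more with probability at most $2\exp(-t^2/(2V+2t/3))$.

### A. Proof of Theorem 1

**First step: Trimming preserves the relevant ranks.**

Represent the scores as $F^{-1}(U_{i,k})$, with independent uniform variables $U_{i,k}$. Let $n_k(u)$ count the uniforms of device $k$ that are at most $u$, and set $u_\pm=p\pm2w/n$.

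Let $E_1$ be the event that $|n_k(u)-nu|<w$ for all $k$ and all $u\in\{u_-,u_+\}\cap(0,1)$. Each of these counts has variance at most $\alpha n+2w$, and $w^2\ge\ell(2\alpha n+5w)$. Hence
$$\Pr(E_1^c)\le4Ke^{-\ell}=\frac1{2(N+1)}.$$

Assume $E_1$, and let $1\le j\le N$ satisfy $|j-Np|\le Kw$.

- If $u_->0$, then $a_-\le n_k(u_-)<np-w$ for all $k$. Every uniform discarded from below is at most $u_-$, while $U_{(j)}>u_-$. If $u_-\le0$, nothing is discarded from below.
- If $u_+<1$, then $np+w<n_k(u_+)\le a_+$ for all $k$. Every uniform discarded from above exceeds $u_+$, while $U_{(j)}\le u_+$. If $u_+\ge1$, nothing is discarded from above.

Thus $U_{(j)}$ has rank $j-Ka_-$ among the retained uniforms. Since $F^{-1}$ is nondecreasing, it follows that, even with tied scores,
$$Q(t)\ge j-Ka_-\iff s_{(j)}\le t.\tag{10}$$

**Second step: Bounding the estimation error.**

Assume $B\ge1$, condition on the data, and fix $t\in\mathcal T$. The error of one repetition is the sum of two terms. One is a nonnegative collision count of mean at most $DKW/B$. The other is a centered Gaussian of variance at most $D\sigma^2$.

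By Markov's inequality, the first exceeds $8DKW/B$ with probability at most $1/8$. The second exceeds $2\sigma\sqrt D$ in magnitude with probability less than $1/8$. The repetitions are independent, so Hoeffding's inequality gives
$$\Pr\big(|\hat Q(t)-Q(t)|>\Delta\big)\le e^{-R/8}.$$
Let $E_2$ be the event that $|\hat Q-Q|\le\Delta$ throughout $\mathcal T$. Then $\Pr(E_2^c)\le2^De^{-R/8}\le1/(2(N+1))$.

**Final step: Reliability and accuracy.**

Reliability is immediate if $B=0$ or $r>N$. Otherwise, $0<r-Np<3\le Kw$. On $E_1\cap E_2$, either $\tau=1$ or $Q(\tau)\ge r-Ka_-$, so (10) gives $\tau\ge s_{(r)}$. By (3),
$$\mathbb E[F(\tau)]\ge\frac r{N+1}-\frac1{N+1}\ge p.$$

Next, $D$, $R$ and $\ell$ are all at most $C\Lambda$. If $c_0$ is small enough, $\eta\le c_0$ gives $B\ge1$, and hence $B\ge T/(2RD)$ and
$$\Delta\le1+16KW\left(\frac{D^2R}T+\frac{D\sqrt R}{K\sqrt{T\rho}}\right)\le1+CKw\eta.$$
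Since $w\ge10$, decreasing $c_0$ also ensures $2\Delta+3\le Kw$. We claim that, on $E_1\cap E_2$,
$$s_{(r)}\le\tau\le s_{(r+2\Delta)}+2^{-D}.\tag{11}$$

Only the upper bound remains, and it is trivial if $r+2\Delta>N$. Otherwise, let $t$ be the smallest positive multiple of $2^{-D}$ with $t\ge s_{(r+2\Delta)}$. If $t=1$, then $\tau\le t$. If $t<1$, then (10) gives $\hat Q(t)\ge Q(t)-\Delta\ge r-Ka_-+\Delta$, so again $\tau\le t$. This proves (11).

Finally, $\tau^{\rm CP}=s_{(r-1)}$ and $M2^{-D}\le1/N$. Equality in (3) yields
$$\mathbb E|F(\tau)-F(\tau^{\rm CP})|\le\frac{2\Delta+1}{N+1}+\frac1N+\frac1{N+1}\le C\frac wn\eta+\frac5N.$$
Substituting the definition of $w$ gives (6). ∎

### B. Proof of Theorem 2

We give the construction for any integer $\beta\ge1$. Theorem 2 uses $\beta=1$.

**First step: A family of score distributions.**

Fix a smooth $g_0:\mathbb R\to[0,1]$, supported in $[0,1/2]$, with integral $1/4$. Put $g(s)=g_0((1-s)/\alpha)$. Then $g$ is supported in $[1-\alpha/2,1]$ and has integral $\alpha/4$. Also fix a smooth $\psi$, supported in $[-1/2,1/2]$, with $\psi(0)=1/10$ and $|\psi'|\le1/4$.

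For an integer $L\ge1$ to be chosen, define
$$\ell_0=\ln(100K),\quad\lambda=\sqrt{\alpha n\ell_0}+\ell_0,\quad\vartheta=\frac1{6\lambda},\quad\delta=\frac{\alpha\vartheta}{8L},\quad t_i=p+i\delta.$$
Note that $\vartheta<1/4$. For $\omega\in\{-1,1\}^L$, let
$$F_\omega(t)=t+\delta^\beta\sum_{i=1}^L\omega_i\,\psi\!\left(\frac{t-t_i}\delta\right).$$
The bumps have disjoint interiors and lie in $[p,1-\alpha/2]$. The density $f_\omega$ therefore lies in $[3/4,5/4]$ and equals $1$ on the support of $g$.

For $\theta\in[0,\vartheta]$, let $F_{\omega,\theta}$ have density
$$\frac{f_\omega(s)e^{\theta g(s)}}{Z(\theta)},\qquad Z(\theta)=1+\int_0^1(e^{\theta g(s)}-1)\,ds.$$
The normalizer does not depend on $\omega$, and $1+\alpha\theta/4\le Z(\theta)\le e^\theta$. In particular, $F_{\omega,\theta}\in\mathcal H_1$.

Since $Z(\vartheta)\ge1+2L\delta\ge t_L/p$, for each $i\le L$ there is $\theta_i\in[0,\vartheta]$ with $Z(\theta_i)=t_i/p$. This value does not depend on $\omega$, and
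$$F_{\omega,\theta_i}(t_i)=p+\frac{\omega_i\delta^\beta}{10Z(\theta_i)}.$$
By monotonicity and $Z(\theta_i)<2$,
$$|F_{\omega,\theta_i}(\tau)-p|<\delta^\beta/20\quad\Longrightarrow\quad\omega_i=\operatorname{sign}(t_i-\tau).\tag{12}$$

**Second step: Separating $\theta$ from $\omega$.**

For a local data set $\mathcal D=(s_1,\dots,s_n)$, define
$$A(\mathcal D)=\sum_{i=1}^ng(s_i)-\frac{\alpha n}4+\lambda,\qquad\mathcal G=\{0\le A\le3\lambda\}.$$
Under $F_{\omega,\theta}$, the law of $g(s)$ does not depend on $\omega$, and its variance is at most $2\int g=\alpha/2$. This variance is the derivative of its mean with respect to $\theta$. The mean therefore lies in $[\alpha/4,\alpha/4+\alpha\vartheta/2]$.

Because $\alpha n\vartheta/2\le\lambda$, we obtain $\mathbb EA\in[\lambda,2\lambda]$. Since $\lambda^2\ge\ell_0(\alpha n+\lambda)$, Bernstein's inequality gives
$$\Pr(\mathcal G^c)\le\Pr(|A-\mathbb EA|\ge\lambda)\le2e^{-\ell_0}=\frac1{50K}.\tag{13}$$

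Let $\bar P_{\omega,\theta}$ be the law of $\mathcal D$ under $F_{\omega,\theta}$, conditioned on $\mathcal G$. With expectations under $F_\omega^{\otimes n}$, put
$$\mu_j=\mathbb E[A^j\mathbf 1_{\mathcal G}],\qquad\zeta(\theta)=\mathbb E[e^{\theta A}\mathbf 1_{\mathcal G}].$$
These numbers are positive and do not depend on $\omega$. Let $\Pi_{\omega,j}$ have density $A^j\mathbf 1_{\mathcal G}/\mu_j$ relative to $F_\omega^{\otimes n}$. The density of $\bar P_{\omega,\theta}$ relative to the same measure is $e^{\theta A}\mathbf 1_{\mathcal G}/\zeta(\theta)$. Expanding the exponential gives the exact mixture
$$\bar P_{\omega,\theta}=\sum_{j\ge0}\pi_j(\theta)\,\Pi_{\omega,j},\qquad\pi_j(\theta)=\frac{\theta^j\mu_j}{j!\,\zeta(\theta)}.\tag{14}$$

The weights depend only on $\theta$, and the components only on $\omega$. Moreover, $0\le\theta A\le1/2$ on $\mathcal G$, and $\zeta(\theta)\ge\mu_0$. Hence $0\le\pi_j(\theta)\le2^{-j}$. For each $j\ge1$ we can thus fix a binary expansion
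$$\pi_j(\theta)=\sum_{m>j}b_{j,m}(\theta)2^{-m},\qquad b_{j,m}(\theta)\in\{0,1\}.$$

**Third step: Simulating the channel output for every $\theta$.**

Fix a protocol. Given $\omega$, perform the following draws independently for each device $k$, and independently of $\xi$.

1. Draw a label $V_k=(j,m)$, with $1\le j<m$, with probability $2^{-m}$. These probabilities sum to one.
2. Draw two data sets, $\mathcal D_k^0\sim\Pi_{\omega,0}$ and $\mathcal D_k^1\sim\Pi_{\omega,j}$.

None of these draws involves $\theta$. For a given $\theta$, let a device with label $(j,m)$ use $\mathcal D_k(\theta)=\mathcal D_k^{b_{j,m}(\theta)}$. It uses component $j\ge1$ with probability $\pi_j(\theta)$, and component $0$ with the remaining probability. By (14), the data sets $\mathcal D_k(\theta)$ are i.i.d. with law $\bar P_{\omega,\theta}$.

Let $m_0=\lceil2\log_2(50K)\rceil$. The probability that some label has $m>m_0$ is at most
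$$K\sum_{m>m_0}(m-1)2^{-m}=K(m_0+1)2^{-m_0}\le K2^{-m_0/2}\le\frac1{50}.$$

Define $S=1+m_0(m_0-1)/2$ vectors in $\mathbb R^T$ by
$$\mathbf X_0=\sum_k\phi_k(\mathcal D_k^0,\xi),\qquad\mathbf X_{j,m}=\sum_{k:V_k=(j,m)}\big[\phi_k(\mathcal D_k^1,\xi)-\phi_k(\mathcal D_k^0,\xi)\big],$$
where $1\le j<m\le m_0$. When no label has $m>m_0$,
$$\sum_k\phi_k(\mathcal D_k(\theta),\xi)=\mathbf X_0+\sum_{1\le j<m\le m_0}b_{j,m}(\theta)\,\mathbf X_{j,m}\quad\text{for all }\theta.\tag{15}$$

Add independent $\mathcal N(\mathbf 0,(N_0/S)\mathbf I)$ noise to each of the $S$ vectors. Let $Y$ consist of $\xi$ and these noisy vectors.

Given only $Y$ and $\theta$, evaluate the right side of (15) on the noisy vectors. The accumulated noise has a known variance, at most $N_0$ per coordinate. Add independent Gaussian noise to bring this variance to $N_0$, and call the result $\hat{\mathbf v}(\theta)$.

For every $\omega$ and $\theta$, the law of $(\xi,\hat{\mathbf v}(\theta))$ is within total variation distance $1/25$ of the law of $(\xi,\mathbf v)$ under $F_{\omega,\theta}$. Indeed, conditioning the $K$ data sets on $\mathcal G$ costs at most $1/50$ by (13), and truncating the labels costs at most another $1/50$.

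Now let $\omega$ be uniform. It is independent of $\xi$, and each of the $S$ vectors has squared norm at most $4K^2TP$. Data processing and the Gaussian maximum-entropy bound give, in nats,
$$I(\omega;Y)\le I_0:=\frac{ST}2\ln(1+4SK^2\rho)\le CT\Lambda_0^3.\tag{16}$$

**Fourth step: Decoding the signs.**

Choose $L=\lfloor12I_0\rfloor+1$. Suppose that, under every $F=F_{\omega,\theta_i}$,
$$\Pr\big(|F(\tau)-p|\ge\delta^\beta/20\big)\le1/4.$$
Apply the decoder of the protocol to $(\xi,\hat{\mathbf v}(\theta_i))$. By (12), this recovers $\omega_i$ from $Y$ with error probability at most $1/4+1/25=0.29$.

Fano's and Pinsker's inequalities give $I(\omega_i;Y)\ge2(0.21)^2>1/12$. The signs are independent, so
$$I(\omega;Y)\ge\sum_{i=1}^LI(\omega_i;Y)>\frac L{12}>I_0,$$
contradicting (16). Finally, $\delta=\alpha/(48\lambda L)$ and $\lambda\le\ell_0(1+\sqrt{\alpha n})$. Therefore
$$\max_{\omega,i}\mathrm{err}(F_{\omega,\theta_i})\ge\frac{\delta^\beta}{80}\ge\frac1{80}\left(\frac{c\kappa}{\Lambda_0^4T}\right)^\beta.\tag{17}$$

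**Final step: The sampling and noise terms.**

For $0\le\theta\le1/4$, let $G_\theta\in\mathcal H_1$ have density $e^{\theta g}/Z(\theta)$. For every $t\in[0,1]$,
$$|G_0(t)-p|+|G_\theta(t)-p|\ge\alpha\theta/32.\tag{18}$$
For $t\in[p/2,1-\alpha/2]$, this follows from $G_0(t)-G_\theta(t)=t(1-1/Z(\theta))$. Outside that interval, $|G_0(t)-p|\ge\alpha/2$.

Also,
$$\mathrm{KL}(G_0\|G_\theta)=\ln Z(\theta)-\theta\int g\le\int(e^{\theta g}-1-\theta g)\le\alpha\theta^2/4.$$
By Pinsker's inequality, samples of size $m$ from the two laws are within total variation distance $\theta\sqrt{\alpha m}/2$. Taking $m=N$ bounds the distance between the two laws of $(\xi,\mathbf v)$.

For a second bound, couple each device's data optimally under the two laws. On average, at most $K\theta\sqrt{\alpha n}/2$ data sets differ. Each changes the noiseless received signal by at most $2\sqrt{TP}$ in norm. A shift by $\mathbf a$ changes the noise law by at most $\|\mathbf a\|/(2\sqrt{N_0})$ in total variation. Combining both bounds, the two laws of $(\xi,\mathbf v)$ are within distance
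$$\tfrac12\theta\sqrt{\alpha n}\,\min\{\sqrt K,K\sqrt{T\rho}\}.$$

Choose
$$\theta=\frac{\chi}{4(1+\sqrt{\alpha n})},\qquad\chi=\max\left\{\frac1{\sqrt K},\min\left\{1,\frac1{K\sqrt{T\rho}}\right\}\right\}.$$
The distance is then at most $1/8$. Integrating (18) against the common part of the two laws gives
$$\mathrm{err}(G_0)+\mathrm{err}(G_\theta)\ge\frac78\cdot\frac{\alpha\theta}{32}\ge c\kappa\chi.\tag{19}$$
Together with (17) for $\beta=1$, this proves (7).

For an orthogonal scheme, the output given $\xi$ depends on at most $nT$ samples. The same argument then applies with $\chi=1/\sqrt T$, as claimed in Sec. III. ∎

### C. Proof of Theorem 4

**First step: Converse.**

On $[0,1-\alpha/2]$, we have $|F_{\omega,\theta}^{(\beta)}|\le\|\psi^{(\beta)}\|_\infty$. On the rest of $[0,1]$, the density is $e^{\theta g}/Z(\theta)$, whose derivative of order $\beta-1$ is bounded in terms of $\alpha$ and $\beta$. Hence all $F_{\omega,\theta}$ and $G_\theta$ belong to $\mathcal H_\beta$ when $H$ is large enough. The lower bound follows from (17) and (19).

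**Second step: Locating the quantile.**

We may assume $T\le C\Lambda^3+N$, by leaving any further channel uses idle. Let $T'=\lfloor T/2\rfloor$, and run S-WFCP on the first $T'$ uses to obtain a threshold $\tau_0$. The hypotheses ensure that its parameter $\eta$ is at most $c_0$.

Let $q=F^{-1}(p)$ and $\nu=6w/n$, and let $q_k$ be the score of local rank $\lceil np\rceil$ at device $k$. On $E_1\cap E_2$, the first step of Appendix A and (11) give
$$|F(q_k)-p|\le\frac{2w}n,\qquad|F(\tau_0)-p|\le\frac{2w}n+\frac1N.$$
The second bound also holds when $r+2\Delta>N$, because then $u_+>1$. Since the density is at least $1/2$, both $q_k$ and $\tau_0$ are within $\nu$ of $q$.

The interval $J=[\tau_0-\nu,\tau_0+\nu]\cap[0,1]$ therefore contains $q$. Each of its points is within $3\nu$ of every $q_k$.

**Third step: Sending counts on a folded grid.**

Let $h=8\nu/T'$. For each residue $j$ modulo $T'$, the interval $[q_k-4\nu,q_k+4\nu)$ contains exactly one point $t=ih$ with $i\equiv j$. On the corresponding channel use of the second block, device $k$ sends $\sqrt P$ times
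$$\frac{N_k(t)-np}{C_1w},\qquad C_1=24+\alpha^{-1/2},$$
clipped to $[-1,1]$. Here $N_k(t)$ counts its scores that are at most $t$. This transmission does not use $\tau_0$, so the protocol remains one-shot.

The Dvoretzky–Kiefer–Wolfowitz inequality [20] states that the empirical distribution function $F_m$ of $m$ samples satisfies $\Pr(\|F_m-F\|_\infty>t)\le2e^{-2mt^2}$. Thus, except with probability at most $1/N$, we have $\sup_t|N_k(t)-nF(t)|\le\sqrt{n\ell}$ for all $k$.

Assume this event together with $E_1\cap E_2$. For a grid point $t\in J$, all devices use $t$ for its residue. None clips, because $n|F(t)-p|\le24w$ and $\sqrt{n\ell}\le w/\sqrt\alpha$. After rescaling and adding $p$, the server obtains the pooled value $F_N(t)$ plus Gaussian noise of standard deviation
$$\frac{C_1w}{N\sqrt\rho}\le\frac{C\Lambda}{\sqrt N}.$$

Let $\Xi$ be $\|F_N-F\|_\infty$ plus the largest magnitude among the $T'$ rescaled noise variables. Since $\ln T'\le C\Lambda$, we have $\mathbb E\,\Xi\le C\Lambda^{3/2}/\sqrt N$.

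**Final step: Interpolation.**

The length of $J$ is at least $\min\{1,\nu\}$, and $\nu\le C\Lambda$. By the lower bound on $T$, the interval contains at least $\beta$ grid points. For $t\in J$, let $\tilde F(t)$ be the value at $t$ of the polynomial interpolating the received values at the $\beta$ nearest grid points in $J$.

These points are consecutive and lie within $\beta h$ of $t$. The Lagrange basis polynomials are therefore bounded at $t$ in terms of $\beta$, and the remainder formula gives
$$\sup_J|\tilde F-F|\le C(h^\beta+\Xi).$$

The server outputs a point $\tau\in J$ that minimizes $|\tilde F-p|$ to within $1/N$. Since $q\in J$,
$$|F(\tau)-p|\le C(h^\beta+\Xi)+1/N.$$
The excluded events have total probability at most $2/N$, and $h\le C\Lambda/(T\sqrt n)$. Taking expectations proves the upper bound. ∎
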